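\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Ru}{R_{\rm unif}}
\newcommand{\Ri}{R_{\rm ind}}
\newcommand{\Ra}{R_{\rm all}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1:} }{\hfill$\square$\par\smallskip}

\begin{document}
\title{Limits of linear and stabilizer wiretap codes with uniform random numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Practical wiretap codes are linear and use a uniform auxiliary random number.
We show that this combination loses secrecy rate on some basic symmetric channels, however long the code is.
For binary additive classical-quantum channels, we prove that the one-letter relation $H_{\max}(X|B)\le H_{\min}(X|E)$ is inherited by every linear coset code.
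This determines the best secrecy rate of such codes whenever the relation holds, or holds with $B$ and $E$ exchanged.
For an erasure main channel and a sufficiently good but noisy binary symmetric eavesdropper, that rate is zero, while a linear encoder with a biased coin has a positive rate.
For the qubit depolarizing channel with error probability in $(0,(2-\sqrt3)/4]$, and for the BB84 channel with error rate in $(0,0.0449]$, the best private rate of stabilizer codes is exactly the hashing rate, and hence is strictly below the private capacity.
For certain Pauli channels of prime dimension $d$ with basis-state inputs, the loss of linear coset codes reaches $\frac12\log d-O(1)$.
As a by-product, every family of qubit stabilizer codes with a positive erasure threshold has a positive depolarizing threshold under maximum likelihood decoding.
\end{abstract}

\section{Introduction}
In the wiretap channel model \cite{Wyner,CK,Deve}, Alice sends a message to Bob and hides it from Eve with the help of an auxiliary random number.
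The standard construction takes two linear codes $C_2\subset C_1$, represents the message by a coset in $C_1/C_2$, and sends a uniformly random element of that coset.
Hayashi \cite{Hay} analyzed this construction for classical-quantum channels and showed that it attains the rate $I(X;B)-I(X;E)$ of the uniform input.
For a Pauli channel this is the hashing rate, which for BB84 is the Shor--Preskill rate \cite{SP}.
He also bounded the leakage when only a non-uniform random number is available.

Non-uniformity can also be useful.
Biased noise added by Alice improves the rate of quantum key distribution \cite{KGR}, and longer blocks improve it further \cite{SRS,TBR,HS}.
However, this does not show that biased noise is necessary.
Degenerate linear codes with uniform randomness can also exceed the hashing rate \cite{DSS}, and a very long one might imitate any preprocessing.
So we ask whether linear codes with uniform random numbers attain the secrecy capacity of symmetric channels, as they attain the ordinary capacity.

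A negative answer needs a converse that holds for all linear codes and fails for other codes.
The degraded and less noisy orders cannot provide it, because they apply to every encoder.
Bounds specific to linear codes are known for a \emph{single} code.
Samorodnitsky's inequality \cite{Sam} was used in this way by H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{HSS}.
The papers \cite{CSScap,Low1} give conditions under which hashing is optimal among stabilizer codes for quantum communication, and \cite{Low2} gives a single-letter quantum capacity at low noise.
A wiretap code is a \emph{pair} of codes.
Its equivocation is a difference of two entropies, and upper bounds for the two terms cannot in general be subtracted.

Our key observation is that the Bhattacharyya bounds can be subtracted, for every binary-input channel and for the depolarizing channel (Theorem \ref{t1}).
In the proof, the receiver damages his own output at the positions of a random word of $C_2$.
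The equivocation of the damaged output, measured by the max-entropy, is exactly a ratio of two weight enumerators.
We obtain the following results.
\begin{enumerate}
\item For binary additive channels, $H_{\max}(X|B)\le H_{\min}(X|E)$ implies the same relation for the message of every coset code (Corollary \ref{c1}).
Under this relation or its mirror image, we determine the optimal rate of coset codes (Theorem \ref{t3}).
It can be zero while a biased coin gives a positive rate.
\item For qubit Pauli channels in an explicit region (Condition \ref{C2}), the coherent information is monotone under inclusion of stabilizer codes.
Hence the optimal private rate of stabilizer codes, including degenerate and subsystem codes, is the hashing rate.
In this region it equals the private capacity only for dephasing channels (Theorem \ref{t4}).
\item Every qubit stabilizer code is decoded at least as reliably under depolarizing noise $p$ as under erasures of an explicit rate $O(\sqrt p)$ (Corollary \ref{c2}).
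\end{enumerate}
The gaps that we certify for qubits are numerically very small.
By a separate argument, we show that in prime dimension $d$, with basis-state inputs, coset codes can lose $\frac12\log d-O(1)$ (Theorem \ref{t5}).

Section \ref{s2} fixes the notation and recalls known coding theorems.
Section \ref{s3} derives the bounds by weight enumerators.
We apply them to binary wiretap channels in Section \ref{s4} and to Pauli channels in Section \ref{s5}.
Three auxiliary proofs are given in the appendices.

\section{Information quantities and codes}\label{s2}
\subsection{Information quantities}
All systems are finite-dimensional, and logarithms have base 2.
For non-negative operators, let $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$.
By Uhlmann's theorem, this is the largest overlap of their purifications.
By the Fuchs--Caves theorem \cite{FC}, some orthonormal basis $\{|j\rangle\}$ satisfies
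\begin{align}
\sum_j\sqrt{\langle j|\rho|j\rangle\langle j|\sigma|j\rangle}=F(\rho,\sigma).\label{fc}
\end{align}
For a classical variable $M$ and a quantum system $B$, let $2^{-H_{\min}(M|B)}$ be the optimal probability of guessing $M$ from $B$, and let $H_{\max}(M|B):=\max_\sigma\log F(\rho_{MB},I\otimes\sigma)^2$, where $\sigma$ runs over states.
Then
\begin{align}
H_{\min}(M|B)\le H(M|B)\le H_{\max}(M|B),\label{order}
\end{align}
and none of the three decreases when a TP-CP map acts on $B$ \cite{Tom}.
For a classical variable $Y$,
\begin{align}
2^{H_{\max}(M|Y)}=\sum_y\Big(\sum_m\sqrt{P_{MY}(m,y)}\Big)^2.\label{hmax}
\end{align}

For a classical-quantum channel $W:x\mapsto W_x$ with binary input, we write
\begin{align*}
F(W):=F(W_0,W_1),\quad T(W):=\tfrac12\|W_0-W_1\|_1,\quad D(W):=D(W_1\|W_0)\in[0,\infty].
\end{align*}
When the input $X$ is uniform, Uhlmann's theorem and Helstrom's formula give
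\begin{align}
H_{\max}(X|B)=\log(1+F(W)),\qquad H_{\min}(X|B)=1-\log(1+T(W)).\label{one}
\end{align}

\subsection{Additive channels and linear encoders}
Let $d$ be a prime.
As in \cite{Hay}, a channel with input $\bF_d$ is called \emph{additive} when $W_x=U_xW_0U_x^\dagger$ for a projective unitary representation $U$ of $\bF_d$.
Bob and Eve observe Alice's input through memoryless additive channels $W_B$ and $W_E$.

A \emph{linear encoder} sends
\begin{align*}
X^n=G_1M+G_2L .
\end{align*}
Here $G_1,G_2$ are matrices over $\bF_d$, the message $M$ is uniform on $\bF_d^k$, and the auxiliary random number $L$ is a vector of any length, independent of $M$.
A fixed offset would only rotate the outputs unitarily, so we omit it.
Bob's decoder is arbitrary.
A rate is attainable when the average error probability and $\|\rho_{ME^n}-\rho_M\otimes\rho_{E^n}\|_1$ both tend to zero.
We consider three optimal rates $\Ru\le\Ri\le\Ra$:
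\begin{itemize}
\item $\Ru$, for linear encoders with uniform $L$;
\item $\Ri$, for linear encoders whose $L$ has independent, possibly non-uniform, components;
\item $\Ra$, the secrecy capacity, for all stochastic encoders.
\end{itemize}

When $L$ is uniform, put $C_2:=\operatorname{Im}G_2$ and $C_1:=\operatorname{Im}G_1+C_2$.
Then $X^n$ is uniform on $C_1$, and the outputs depend on $M$ only through the coset $X^n+C_2$.
We identify $M$ with this coset and speak of the \emph{coset code} $(C_1,C_2)$.
Let $\Delta(C)$ be the value of $I(X^n;B^n)-I(X^n;E^n)$ when $X^n$ is uniform on $C$.
By additivity, all cosets of $C$ give the same value.
Hence the chain rule yields
\begin{align}
I(M;B^n)-I(M;E^n)=\Delta(C_1)-\Delta(C_2).\label{chain}
\end{align}
For a reliable and secure sequence of codes, the inequalities of Fano and Fannes show that the left-hand side is $H(M)-o(n)$.
Therefore,
\begin{align}
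\Ru\le\sup_n\max_{C_2\subset C_1}\frac{\Delta(C_1)-\Delta(C_2)}{n}.\label{conv}
\end{align}

We use two known coding theorems.

\begin{proposition}[{\cite[Section VI]{Hay}}]\label{p1}
Additive channels satisfy $\Ru\ge I(X;B)-I(X;E)$, where $X$ is uniform.
\end{proposition}

\begin{proposition}[\cite{RR,Ren}]\label{p2}
Let $X$ be a bit with any distribution, and assume $R_1>H(X|B)$, $R_2>0$ and $R_1+R_2<H(X|E)$.
For $n$ independent copies, there are binary matrices $K_1,K_2$ with $\lfloor nR_1\rfloor$ and $\lfloor nR_2\rfloor$ rows that have two properties.
First, $X^n$ is recovered from $(B^n,K_1X^n)$ with vanishing error.
Second, $(K_1X^n,K_2X^n)$ is asymptotically uniform and independent of $E^n$ in trace norm.
\end{proposition}
Both properties hold on average for universal$_2$ hashing, so uniformly random matrices have them simultaneously with high probability.

\section{Bounds by weight enumerators}\label{s3}
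\subsection{Classical channel}
Let $\cX$ be a finite vector space over $\bF_2$, and let $V(y|x)$ be a classical channel with input $\cX$.
Codes are $\bF_2$-linear subspaces of $\cX^n$, and coset codes are defined as above.
We need the geometric mean of $V$ and each of its shifts to be proportional to a degraded version of $V$.

\begin{condition}\label{C1}
For each $g\in\cX$, there are a number $b(g)\ge0$ and a transition matrix $\Gamma_g$ such that
\begin{align*}
\sqrt{V(y|x)V(y|x+g)}=b(g)\sum_{y'}\Gamma_g(y|y')V(y'|x)\quad\text{for all }x,y.
\end{align*}
\end{condition}

Summing over $y$ shows that $b(g)$ is the Bhattacharyya coefficient of $x$ and $x+g$.
Every channel with binary input satisfies Condition \ref{C1}.
Indeed, $\Gamma_0$ is the identity.
For $g=1$ the left-hand side does not depend on $x$, so $\Gamma_1$ may ignore its input.
A product of two channels satisfying Condition \ref{C1} also satisfies it.

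For $c\in\cX^n$ and a code $C$, we define
\begin{align*}
b(c):=\prod_{i=1}^nb(c_i),\qquad A(C):=\sum_{c\in C}b(c),\qquad A(C;z):=\sum_{c\in C}z^{|c|},
\end{align*}
where $|c|$ is the number of non-zero components.

\begin{thm}\label{t1}
When $V$ satisfies Condition \ref{C1}, every coset code $(C_1,C_2)$ satisfies
\begin{align}
H_{\max}(M|Y^n)\le\log\frac{A(C_1)}{A(C_2)}.\label{key}
\end{align}
\end{thm}

The case $C_2=\{0\}$ is the familiar Bhattacharyya computation.
The point of (\ref{key}) is the denominator, which can be exponentially large.

\begin{pf}
The receiver draws $c\in C_2$ with probability $b(c)/A(C_2)$.
He applies $\Gamma_{c_i}$ to his $i$-th output for each $i$, and then forgets $c$.
Call the result $\tilde Y$.
By Condition \ref{C1},
\begin{align*}
P_{\tilde Y|X^n}(y|x)=\frac1{A(C_2)}\sum_{c\in C_2}\sqrt{V^n(y|x)V^n(y|x+c)}.
\end{align*}
When $x$ runs over a coset $m$ and $c$ runs over $C_2$, the pair $(x,x+c)$ runs over $m\times m$.
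Thus the joint distribution is a square:
\begin{align*}
P_{M\tilde Y}(m,y)=\frac1{|C_1|A(C_2)}\Big(\sum_{x\in m}\sqrt{V^n(y|x)}\Big)^2 .
\end{align*}
Now (\ref{hmax}) gives
\begin{align*}
2^{H_{\max}(M|\tilde Y)}
=\frac{\sum_y\big(\sum_{x\in C_1}\sqrt{V^n(y|x)}\big)^2}{|C_1|A(C_2)}
=\frac{\sum_{x,x'\in C_1}b(x+x')}{|C_1|A(C_2)}
=\frac{A(C_1)}{A(C_2)}.
\end{align*}
Since $\tilde Y$ is generated from $Y^n$, we have $H_{\max}(M|Y^n)\le H_{\max}(M|\tilde Y)$.
\end{pf}

We will combine (\ref{key}) with the MacWilliams identity \cite{MS}.
Let $\langle\cdot,\cdot\rangle$ be a non-degenerate symmetric bilinear form on $\cX$, and put $\hat b(v):=\sum_g(-1)^{\langle v,g\rangle}b(g)$.
Then
\begin{align}
A(C^\perp)=\frac1{|C|}\sum_{c\in C}\prod_i\hat b(c_i).\label{mw}
\end{align}
For $\cX=\bF_2$ this reads $A(C^\perp;z)=|C|^{-1}(1+z)^nA(C;\frac{1-z}{1+z})$.

\subsection{Classical-quantum channel}
For a binary additive channel, the same ratio bounds the equivocation from both sides.

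\begin{thm}\label{t2}
Let $W$ be a binary additive channel with output $B$.
Put $y:=\frac{1-T(W)}{1+T(W)}$, and let $z\in[F(W),1]$.
Every coset code $(C_1,C_2)$ satisfies
\begin{align}
\log\frac{A(C_1;y)}{A(C_2;y)}\le H_{\min}(M|B^n)\le H_{\max}(M|B^n)\le\log\frac{A(C_1;z)}{A(C_2;z)}.\label{two}
\end{align}
\end{thm}

The lower bound uses the duality between leakage and phase errors \cite{SP,Dual}.
It starts from the following lemma, which is shown in Appendix \ref{a1}.

\begin{lem}\label{l1}
For a binary additive channel $W$, there is a probability distribution $Q(j,e)$, with $e\in\bF_2$, such that $2\sum_j\sqrt{Q(j,0)Q(j,1)}=T(W)$ and $W$ is obtained by a TP-CP map from
\begin{align*}
\tilde W_x:=\sum_j|\varphi_{j,x}\rangle\langle\varphi_{j,x}|,\qquad
|\varphi_{j,x}\rangle:=\sum_e(-1)^{xe}\sqrt{Q(j,e)}\,|j,e\rangle .
\end{align*}
\end{lem}

\begin{pf}[Proof of Theorem \ref{t2}]
Measure each output in the basis given by (\ref{fc}), and then erase the outcome with probability $\epsilon$.
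The result is a classical channel with $b(1)=\epsilon+(1-\epsilon)F(W)$.
We choose $\epsilon$ so that $b(1)=z$.
Theorem \ref{t1} then gives the upper bound.

For the lower bound, it is enough to treat $\tilde W$.
In the following, $j$ and $e$ are sequences of length $n$.
Let $s$ run over the cosets of $C_2^\perp$ in $\bF_2^n$, and let $t$ run over those of $C_1^\perp\subset C_2^\perp$.
Put $Q(j,t):=\sum_{e\in t}Q^n(j,e)$.
When $Q(j,t)>0$, let $|j,t\rangle$ be the normalization of $\sum_{e\in t}\sqrt{Q^n(j,e)}|j,e\rangle$.
These vectors are orthonormal.

Averaging the output over the coset $m=x_m+C_2$ removes the matrix elements between $e$ and $e'$ unless $e+e'\in C_2^\perp$.
Since $x_m\in C_1$, the sign $(-1)^{x_m\cdot e}$ is constant on each $t$.
Hence the output for the message $m$ is
\begin{align*}
\rho_m=\sum_{j,s}|\xi_{j,s,m}\rangle\langle\xi_{j,s,m}|,\qquad
|\xi_{j,s,m}\rangle:=\sum_{t\subset s}(-1)^{x_m\cdot t}\sqrt{Q(j,t)}\,|j,t\rangle .
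\end{align*}
By the Cauchy--Schwarz inequality, every $\rho_m$ is at most
\begin{align*}
\tau:=\sum_{j,s}\Big(\sum_{t'\subset s}\sqrt{Q(j,t')}\Big)\sum_{t\subset s}\sqrt{Q(j,t)}\,|j,t\rangle\langle j,t| .
\end{align*}
So the guessing probability is at most $\frac{|C_2|}{|C_1|}\Tr\tau$, where $\Tr\tau=\sum_{j,s}(\sum_{t\subset s}\sqrt{Q(j,t)})^2$.

Now consider the classical binary-input channel $V(j,u|x):=Q(j,u+x)$, which has $b(1)=T(W)$.
By (\ref{hmax}), $\log\Tr\tau$ is the conditional max-entropy of the message of the coset code $(C_2^\perp,C_1^\perp)$ over $V$.
Theorem \ref{t1} and (\ref{mw}) yield
\begin{align*}
2^{-H_{\min}(M|B^n)}\le\frac{|C_2|}{|C_1|}\,\frac{A(C_2^\perp;T(W))}{A(C_1^\perp;T(W))}=\frac{A(C_2;y)}{A(C_1;y)},
\end{align*}
which is the lower bound.
\end{pf}

\begin{cor}\label{c1}
Let $W_B,W_E$ be binary additive channels.
Assume that the uniform input satisfies $H_{\max}(X|B)\le H_{\min}(X|E)$, that is,
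\begin{align}
(1+F(W_B))(1+T(W_E))\le2.\label{hyp}
\end{align}
Then every coset code of every length satisfies $H_{\max}(M|B^n)\le H_{\min}(M|E^n)$.
\end{cor}

\begin{pf}
The two forms of the assumption agree by (\ref{one}).
They say that $z:=\frac{1-T(W_E)}{1+T(W_E)}$ is at least $F(W_B)$.
Apply the upper bound in (\ref{two}) to $W_B$ with this $z$, and the lower bound to $W_E$.
\end{pf}

\section{Wiretap channel with linear coding}\label{s4}
\subsection{Optimal rate}
Corollary \ref{c1} orders two channels for all coset codes.
A strongly biased input is governed by $D(W)$, which can order them in the opposite way.

\begin{thm}\label{t3}
Let $W_B,W_E$ be binary additive channels, and let $X$ be uniform.
\begin{itemize}
\item[(i)] If $(1+F(W_B))(1+T(W_E))\le2$, then $\Ru=I(X;B)-I(X;E)$.
If in addition $D(W_B)<D(W_E)$, then $\Ri>\Ru$.
\item[(ii)] If $(1+F(W_E))(1+T(W_B))\le2$, then Eve can guess the message of every coset code at least as reliably as Bob, and $\Ru=0$.
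If in addition $D(W_E)<D(W_B)$, then $\Ri>0$.
\end{itemize}
\end{thm}

\begin{pf}
In case (i), Corollary \ref{c1} and (\ref{order}) show that (\ref{chain}) is non-negative for every pair $C_2\subset C_1$.
So $\Delta$ is monotone increasing under inclusion, and
\begin{align*}
\Delta(C_1)-\Delta(C_2)\le\Delta(\bF_2^n)-\Delta(\{0\})=n\big(I(X;B)-I(X;E)\big).
\end{align*}
The value of $\Ru$ follows from (\ref{conv}) and Proposition \ref{p1}.
In case (ii), Corollary \ref{c1} gives $H_{\max}(M|E^n)\le H_{\min}(M|B^n)$.
With (\ref{order}), this proves the statement on guessing and shows that (\ref{chain}) is non-positive.
Hence $\Ru=0$.

Next, we treat $\Ri$.
Let $I_t(W)$ be the mutual information when the input is $1$ with probability $t$, and put $\bar W_t:=(1-t)W_0+tW_1$.
We have
\begin{align*}
tD(W_1\|\bar W_t)\le I_t(W)\le tD(W_1\|W_0).
\end{align*}
By lower semicontinuity of the relative entropy, $I_t(W)/t\to D(W)$ as $t\to0$.

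Under the additional assumption in (i), we can therefore fix $t$ with $I_t(W_B)<I_t(W_E)$.
Alice flips each bit of a coset codeword independently with probability $t$.
This is a linear encoder.
It replaces $W$ by the additive channel $x\mapsto U_x\bar W_tU_x^\dagger$, whose mutual information for the uniform input is
$H(\bar W_{1/2})-H(\bar W_t)=I_{1/2}(W)-I_t(W)$.
Proposition \ref{p1} gives
\begin{align}
\Ri\ge I(X;B)-I(X;E)+I_t(W_E)-I_t(W_B)>I(X;B)-I(X;E).\label{pre}
\end{align}
Note that (\ref{pre}) uses only $D(W_B)<D(W_E)$.

Under the additional assumption in (ii), fix $t$ with $I_t(W_E)<I_t(W_B)$.
An input bit with this bias satisfies $H(X|B)<H(X|E)$, so Proposition \ref{p2} applies with some $R_1$ and $R_2>0$.
Alice first sends a string $L$ of $n$ such bits.
Then she sends $(K_1L,M+K_2L)$ with a linear code that is reliable for $W_B$.
Since $I_{1/2}(W_B)>0$, Proposition \ref{p1} with a trivial eavesdropper provides such a code of length $O(n)$.
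Bob recovers $L$ and then $M$.
By the second property in Proposition \ref{p2}, $M$ is secret even if Eve is given $(K_1L,M+K_2L)$ itself.
The whole encoder is linear in $(M,L)$ and has a positive rate.
\end{pf}

\subsection{Example}
Let Bob have the binary erasure channel with erasure probability $\epsilon$, and let Eve have the binary symmetric channel with crossover probability $p\in(0,\frac12)$.
Put $z:=2\sqrt{p(1-p)}$.
Then $T(W_B)=1-\epsilon$, $F(W_E)=z$, and $D(W_E)<D(W_B)=\infty$ for $\epsilon<1$.
Theorem \ref{t3} gives
\begin{align*}
\Ru=0<\Ri\qquad\text{for }\ \frac{2z}{1+z}\le\epsilon<1 .
\end{align*}
For instance, this holds for $p=0.1$ and $\epsilon=0.75$.

The range is optimal up to a factor 2 in the odds $\epsilon/(1-\epsilon)$.
To see this, take the repetition code of even length $m$.
Bob's equivocation is $\epsilon^m$.
Eve's equivocation is at least her error probability, which is at least
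$\frac12\binom{m}{m/2}(p(1-p))^{m/2}\ge\frac{z^m}{2(m+1)}$.
When $\epsilon<z$ and $m$ is large, Proposition \ref{p1} applied to this inner code gives $\Ru>0$.

\section{Application to Pauli channel}\label{s5}
\subsection{Private rate of stabilizer codes}
Let $\cX=\bF_2^2$ with the symplectic form.
A distribution $P$ on $\cX$ defines the qubit Pauli channel
\begin{align*}
\Lambda_P(\rho):=\sum_{(x,z)}P(x,z)\,\mathsf X^x\mathsf Z^z\rho\,\mathsf Z^z\mathsf X^x .
\end{align*}
Eve holds the whole environment, and Alice may now send entangled states.
We denote the private capacity by $R_{\rm priv}(P)$.

A subspace $S\subset\cX^n$ with $S\subset S^\perp$ is called isotropic, and its Pauli operators commute.
A \emph{stabilizer wiretap code} is given by isotropic subspaces $S_1\subset S_2$ and a joint eigenspace of $S_1$.
The messages are the joint eigenspaces of $S_2$ contained in it, and Alice sends the completely mixed state on the chosen one.
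Equivalently, she applies a Clifford unitary to basis states that carry the message, some zeros, and some uniformly random bits.
This class contains coset codes on basis states, all stabilizer quantum codes, and subsystem codes with completely mixed gauge qubits.
Let $R_{\rm stab}(P)$ be its optimal rate under the criteria of Section \ref{s2}.

Let $I_c(S)$ be the coherent information $H(B^n)-H(E^n)$ of the completely mixed state on a joint eigenspace of $S$.
For a random error $e\sim P^n$, let $h(C)$ be the entropy of the coset $e+C$.
Errors in different cosets of $S^\perp$ map the eigenspace to orthogonal subspaces.
Errors in different cosets of $S$ map a purification of the state to orthogonal vectors.
This gives the standard formula (cf.\ \cite{Ham})
\begin{align}
I_c(S)=n-\log|S|+h(S^\perp)-h(S),\label{ic}
\end{align}
which does not depend on the eigenspace.

\begin{condition}\label{C2}
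One of the following holds.
\begin{itemize}
\item[(a)] Each of the three non-trivial errors has probability at most $(2-\sqrt3)/12$.
\item[(b)] The bit and phase errors are independent, with probabilities $q_1,q_2\le\frac12$ satisfying
$\prod_{i=1,2}\big(1+2\sqrt{q_i(1-q_i)}\big)\le2$.
\end{itemize}
\end{condition}
Case (a) contains the depolarizing channel with total error probability $p\le(2-\sqrt3)/4=0.0669\ldots$.
Case (b) contains the BB84 channel with $q_1=q_2\le0.0449$.

\begin{thm}\label{t4}
Assume Condition \ref{C2}.
For every $n$ and all isotropic subspaces $S_1\subset S_2$,
\begin{align}
0\le I_c(S_2)\le I_c(S_1)\le n(1-H(P)).\label{mono}
\end{align}
Consequently, $R_{\rm stab}(P)=1-H(P)$.
Further, $R_{\rm stab}(P)=R_{\rm priv}(P)$ holds if and only if $P$ has at most two non-zero entries.
\end{thm}

The last inequality in (\ref{mono}) concerns a single code and is the type of bound studied in \cite{CSScap,Low1}.
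In particular, \cite[Theorem V.13]{Low1} treats the depolarizing channel up to the same constant $(2-\sqrt3)/4$, also by means of $\sqrt P$.
The strict inequality $R_{\rm priv}(P)>1-H(P)$ is known from \cite{KGR,LW}.
The new parts are the first two inequalities in (\ref{mono}).
They exclude any gain from a stabilizer state with negative coherent information, although general states with negative coherent information exist \cite{LW}.

We need the following lemma, which is shown in Appendix \ref{a2}.
Here $V_P(y|x):=P(x+y)$ is the classical channel with additive noise $P$.

\begin{lem}\label{l2}
(i) For the depolarizing distribution $P$ with $0<p<\frac34$, the channel $V_P$ satisfies Condition \ref{C1}.
(ii) When $P$ satisfies Condition \ref{C2}, there is a convolution $P_*=P*P'$ with a distribution $P'$ such that $V_{P_*}$ satisfies Condition \ref{C1} and $\sum_gb(g)=2$.
\end{lem}

\begin{pf}[Proof of Theorem \ref{t4}]
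Use a coset code $(C_1,C_2)$ over $V_P$.
The output determines $e+C_1$ and carries no other information on $e$.
Given the output, $M$ and $e+C_2$ determine each other.
Hence $H(M|Y^n)=h(C_2)-h(C_1)$.
The receiver can add the noise $P'$ of Lemma \ref{l2}.
So Theorem \ref{t1} implies
\begin{align}
h(C_2)-h(C_1)\le\log\frac{A(C_1)}{A(C_2)},\label{hh}
\end{align}
where $A$ is defined from $P_*$.

For $v\ne0$, exactly $0$ and $v$ are orthogonal to $v$.
Thus $\hat b(v)=2(1+b(v))-\sum_gb(g)=2b(v)$, and also $\hat b(0)=2b(0)$.
By (\ref{mw}),
\begin{align}
A(S^\perp)=\frac{2^n}{|S|}A(S).\label{sd}
\end{align}
We apply (\ref{hh}) to $S_1\subset S_2$ and to $S_2^\perp\subset S_1^\perp$.
With (\ref{ic}) and (\ref{sd}), we obtain
\begin{align*}
I_c(S_1)-I_c(S_2)
&=\log\frac{|S_2|}{|S_1|}-\big(h(S_2^\perp)-h(S_1^\perp)\big)-\big(h(S_1)-h(S_2)\big)\\
&\ge\log\frac{|S_2|}{|S_1|}-\log\frac{A(S_1^\perp)}{A(S_2^\perp)}-\log\frac{A(S_2)}{A(S_1)}=0 .
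\end{align*}
Every isotropic subspace lies between $\{0\}$ and a maximal isotropic subspace.
By (\ref{ic}), $I_c$ takes the values $n(1-H(P))$ and $0$ at these two ends.
This proves (\ref{mono}).

A stabilizer wiretap code has $I(M;B^n)-I(M;E^n)=I_c(S_1)-I_c(S_2)$.
As in (\ref{conv}), this gives $R_{\rm stab}(P)\le1-H(P)$.
Conversely, let Alice send a basis state $|j\rangle$.
Bob receives $j+x$, and Eve receives
\begin{align*}
W_{E|j}=\sum_x|\eta_{x,j}\rangle\langle\eta_{x,j}|,\qquad
|\eta_{x,j}\rangle:=\sum_z(-1)^{jz}\sqrt{P(x,z)}\,|x,z\rangle .
\end{align*}
Both channels are additive.
For uniform $j$, their mutual informations are $1-H(x)$ and $H(z|x)$.
Proposition \ref{p1} gives $R_{\rm stab}(P)\ge1-H(P)$.

Suppose that $P$ has at least three non-zero entries.
Both values of $x$ occur, so $D(W_B)<\infty$.
For some $x$, both values of $z$ occur, so $\eta_{x,0}$ and $\eta_{x,1}$ are not parallel and $D(W_E)=\infty$.
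Then (\ref{pre}) gives $R_{\rm priv}(P)>1-H(P)$.
If $P$ has at most two non-zero entries, $\Lambda_P$ is a dephasing channel up to unitaries.
It is degradable, and $R_{\rm priv}(P)=1-H(P)$ \cite{DS,Smith}.
\end{pf}

\subsection{Erasures and depolarizing errors}
Theorem \ref{t1} also has a consequence for error correction itself.
The maximum likelihood decoder of a stabilizer code $S$ guesses $e+S$ from the syndrome $e+S^\perp$.
Under erasures, it knows the erased set, on which the error is uniform.

\begin{cor}\label{c2}
Let $0<p<\frac34$, $z:=2\sqrt{p(1-p)/3}+2p/3$ and $\epsilon:=4z/(1+3z)$.
For every qubit stabilizer code, maximum likelihood decoding succeeds at least as often under depolarizing noise $p$ as under independent erasures of probability $\epsilon$.
\end{cor}

\begin{pf}
Here $b(g)=z$ for $g\ne0$.
By Lemma \ref{l2}(i), Theorem \ref{t1} and (\ref{order}), the success probability under depolarizing noise is at least $A(S;z)/A(S^\perp;z)$.

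For a set $\Omega$ of positions, let $C_\Omega$ consist of the words of $C$ supported in $\Omega$.
When $\Omega$ is erased, the success probability is $f(\Omega):=|S_\Omega|/|(S^\perp)_\Omega|$.
This function is decreasing in $\Omega$, because $1/f(\Omega)$ is the size of the image of $(S^\perp)_\Omega$ in $S^\perp/S$.
Since $A(C;z)=\sum_\Omega z^{|\Omega|}(1-z)^{n-|\Omega|}|C_\Omega|$, the ratio $A(S;z)/A(S^\perp;z)$ is the mean of $f$ under
\begin{align*}
\mu(\Omega)\propto z^{|\Omega|}(1-z)^{n-|\Omega|}|(S^\perp)_\Omega| .
\end{align*}
We now follow the comparison argument for the random-cluster model \cite{Grim}.
Adding one position multiplies $|(S^\perp)_\Omega|$ by at most 4.
So, given all other positions, a position belongs to $\Omega$ with $\mu$-probability at most $4z/(4z+1-z)=\epsilon$.
Sampling the positions one by one couples $\Omega\sim\mu$ with a superset consisting of independent erasures of probability $\epsilon$.
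The claim follows because $f$ is decreasing.
\end{pf}

Since $\epsilon\to0$ as $p\to0$, a positive erasure threshold implies a positive depolarizing threshold.
For example, erasure threshold $\frac12$ implies a depolarizing threshold of at least $0.0257$.
For classical codes whose distance grows faster than $\log n$, a statement of this type with a better constant is given in \cite{HSS}.
Corollary \ref{c2} needs no assumption on the distance or on the weights of the stabilizers.

\subsection{Large dimension}
Finally, we return to basis-state inputs and linear encoders, now in prime dimension $d$.
Consider a Pauli channel with independent shift and phase errors, whose distributions are $P_1$ and $P_2$.
As in \cite[Section VII]{Hay}, the input $j$ gives Bob the symbol $j+N$ with $N\sim P_1$.
Apart from a system independent of $j$, it gives Eve the state $|\phi_j\rangle=\sum_z\omega^{jz}\sqrt{P_2(z)}|z\rangle$, where $\omega=e^{2\pi i/d}$.

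\begin{thm}\label{t5}
For every prime $d$, some channel of this form satisfies $\Ru=0$ and $\Ri\ge\frac12\log d-9$.
Conversely, every channel of this form with $\Ru=0$ satisfies $\Ra\le\frac12\log d$.
\end{thm}

\begin{pf}
Put $K:=\lfloor\sqrt d\rfloor$.
Let $P_1$ be uniform on $\{0,\ldots,K-1\}$, and let $P_2(z):=\frac1{dK}|\sum_{t=0}^{K-1}\omega^{Ktz}|^2$.
Up to a diagonal unitary and the Fourier transform,
\begin{align*}
|\phi_j\rangle=\frac1{\sqrt K}\sum_{t=0}^{K-1}|j+Kt\rangle .
\end{align*}
If Eve measures in this basis and divides by $K$ in $\bF_d$, she obtains $K^{-1}j+N'$ with $N'\sim P_1$.
Multiplication by $K^{-1}$ preserves $C_1$ and $C_2$ and permutes the messages.
Hence every coset code has $I(M;E^n)\ge I(M;B^n)$, and $\Ru=0$.

Now let Alice send $v+a$, where $v$ is uniform and $a\sim P_1$ is an auxiliary random symbol.
Then $I(v;B)\ge\log d-\log(2K)$.
Since $K^2\le d$, the $K$ states $|\phi_{v+a}\rangle$ are orthonormal for fixed $v$.
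So $I(v;E)=H(P_2)-\log K$.
As is shown in Appendix \ref{a3},
\begin{align}
H(P_2)\le\log(d/K)+3\log5.\label{fej}
\end{align}
Proposition \ref{p1} and $K\ge\sqrt d/2$ give $\Ri\ge\log K-1-3\log5\ge\frac12\log d-9$.

For the converse, Bob's capacity gives $\Ra\le\log d-H(P_1)$.
Also, any encoder satisfies
\begin{align*}
I(M;B^n)-I(M;E^n)\le I(M;X^n)-I(M;E^n)\le H(X^n|E^n)\le\sum_iH(X_i|E_i).
\end{align*}
By concavity and symmetry, $H(X_i|E_i)$ is largest for the uniform input, where it equals $\log d-H(P_2)$.
Thus $2\Ra\le2\log d-H(P_1)-H(P_2)\le\log d+\Ru$, where the last step is Proposition \ref{p1}.
\end{pf}

\section{Conclusion}
We have bounded the equivocation of a coset code by ratios of weight enumerators.
These bounds, together with a scaling argument in large dimension, give the exact rates in Table \ref{tab}.
On each listed channel, no code of the listed class can replace a non-uniform auxiliary random number, whatever its length.

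Two questions remain.
In the example of Section \ref{s4}, we do not know whether $\Ru$ vanishes already for $\epsilon\ge z$.
Also, Condition \ref{C2} does not reach the noise levels at which the hashing rate is close to zero, where noisy preprocessing matters most.

\begin{table}[htb]
\caption{Summary of obtained rates}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Channel & Codes & Uniform random number & Non-uniform random number\\ \hline
Binary additive, (\ref{hyp}), $D(W_B)<D(W_E)$ & linear & $I(X;B)-I(X;E)$ & strictly larger\\ \hline
The same with $B$ and $E$ exchanged & linear & $0$ & positive\\ \hline
Qubit Pauli, Condition \ref{C2}, not dephasing & stabilizer & $1-H(P)$ & strictly larger\\ \hline
The channel of Theorem \ref{t5}, large $d$ & linear & $0$ & $\frac12\log d-O(1)$\\ \hline
\end{tabular}
\end{table}

\appendices
\section{Proof of Lemma \ref{l1}}\label{a1}
After a change of phase, $W_1=UW_0U$ with $U=\Pi_0-\Pi_1$ for complementary projections $\Pi_0,\Pi_1$.
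Then $W_0-W_1=2(\Pi_0W_0\Pi_1+\Pi_1W_0\Pi_0)$, so $T(W)=2\|\Pi_0W_0\Pi_1\|_1$.

Let $|\psi\rangle$ purify $W_0$ with a reference system $R$, and let $\alpha_e$ be the reduced operator of $\Pi_e|\psi\rangle$ on $R$.
Maximizing over unitaries $U'$ on $B$, Uhlmann's theorem gives
\begin{align*}
F(\alpha_0,\alpha_1)=\max_{U'}|\langle\psi|\Pi_1U'\Pi_0|\psi\rangle|=\|\Pi_0W_0\Pi_1\|_1=T(W)/2 .
\end{align*}
Choose the basis $\{|j\rangle\}$ of $R$ by (\ref{fc}) for $\alpha_0,\alpha_1$, and put $Q(j,e):=\langle j|\alpha_e|j\rangle$.
This is a probability distribution, and $2\sum_j\sqrt{Q(j,0)Q(j,1)}=T(W)$.

We can write $\langle j|_R|\psi\rangle=\sum_e\sqrt{Q(j,e)}|u_{j,e}\rangle$, where $|u_{j,e}\rangle$ is a unit vector in the range of $\Pi_e$ whenever $Q(j,e)>0$.
Measure $j$, apply the isometry $|j,e\rangle\mapsto|u_{j,e}\rangle$, and forget $j$.
This maps $\tilde W_x$ to $U^xW_0U^x=W_x$.

\section{Proof of Lemma \ref{l2}}\label{a2}
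(i) It is enough to show that, for $g\ne0$, the function $e\mapsto\sqrt{P(e)P(e+g)}$ is proportional to $P*P_g$ for some distribution $P_g$.
Then $\Gamma_g$ is the addition of the noise $P_g$.

Put $r:=\sqrt{3(1-p)/p}>1$.
The above function is constant on $\{0,g\}$ and on its complement, and the ratio of the two values is $r$.
The convolution of $P$ with the uniform distribution on $\{0,g\}$ has the same form, with ratio $(r^2+1)/2\ge r$.
The convolution with the uniform distribution on $\cX$ has ratio $1$.
So a suitable mixture of these two uniform distributions serves as $P_g$.

(ii) In case (b), $V_P$ is a product of two binary channels, and $\sum_gb(g)$ is the product in Condition \ref{C2}.
Adding independent flips, we increase $q_1$ and $q_2$ until this product equals 2.

In case (a), let $P_*$ be depolarizing with $p_*=(2-\sqrt3)/4=\sin^2\frac\pi{12}$.
It satisfies Condition \ref{C1} by (i), and
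\begin{align*}
\sum_gb(g)=\Big(\sum_e\sqrt{P_*(e)}\Big)^2=\Big(\cos\frac\pi{12}+\sqrt3\sin\frac\pi{12}\Big)^2=2 .
\end{align*}
It remains to find $P'$.
Let $a_1,a_2,a_3$ be twice the three error probabilities of $P$, so that $a_i\le a_*:=2p_*/3$.
The non-trivial Fourier coefficients of $P$ are the numbers $1-a_i-a_j$ with $i\ne j$, and those of $P_*$ equal $1-2a_*$.
Define $P'$ by dividing the latter by the former.
Then $P*P'=P_*$, $\sum_eP'(e)=1$ and $P'(0)>0$.

With $f(u):=1/(1-u)$, the value of $P'$ at the first error is
\begin{align*}
\tfrac14\Big(1-(1-2a_*)\big[f(a_1+a_2)+f(a_1+a_3)-f(a_2+a_3)\big]\Big).
\end{align*}
The square bracket does not decrease when we raise $a_1$ to $a_*$.
By convexity of $f$, it does not decrease when we then raise $a_2$ to $a_*$.
After these steps it equals $f(2a_*)=1/(1-2a_*)$.
Hence the value is non-negative.
By symmetry, the same holds at the other two errors.

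\section{Proof of (\ref{fej})}\label{a3}
Put $m:=d/K\ge1$, and represent $Kz$ modulo $d$ by an integer $w$ with $|w|\le d/2$.
Since $|\sum_{t<K}\omega^{tw}|\le\min\{K,d/(2|w|)\}$, we have $P_2(z)\le m^{-1}\min\{1,(m/2|w|)^2\}$.
Thus
\begin{align*}
\sum_zP_2(z)^{2/3}\le m^{-2/3}\Big(1+2\int_0^\infty\min\{1,(m/2u)^{4/3}\}\,du\Big)=m^{-2/3}(1+4m)\le5m^{1/3}.
\end{align*}
The Shannon entropy is at most the R\'enyi entropy of order $2/3$.
Therefore $H(P_2)\le3\log(5m^{1/3})$, which is (\ref{fej}).
\end{document}
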